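\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Sub}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Val}{Val}
\DeclareMathOperator{\cl}{cl}

\title{Approximate Nash Equilibria in Stationary Feedback Strategies\\ for Two-Player Exit-Time Games with Positive Running Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a nonzero-sum differential game in which two players steer one system until it reaches a closed set. Each player pays an exit cost and a strictly positive running cost that depends on the state only. The dynamics and the running costs are bounded and Lipschitz, and the Isaacs condition holds. We prove that, for each initial state, the game has approximate Nash equilibria of any accuracy in Krasovskii--Subbotin strategies that are functions of the current state alone. Two situations are covered. In the first, the exit set is any closed set, reached up to a vanishing tolerance, and the exit costs satisfy a compatibility inequality (for instance, they are zero). In the second, the exit costs are arbitrary continuous functions, the domain is bounded and of class $C^1$, and each player can force an exit at every boundary point. Both equilibrium costs are finite if one of the players can guarantee himself a finite cost. As a consequence, games of fixed duration with state-dependent running costs have approximate equilibria in memoryless feedback strategies. The equilibria use common sampling times and rest on threats; subgame perfection is not asserted. The threats come from zero-sum exit-time games whose target contains the equilibrium path itself.
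\end{abstract}

\section{Introduction}\label{sec1}

This paper deals with a differential game of two players whose interests need not be opposite. Its ingredients are
\begin{itemize}
\item a system $\dot x=f(x,p,q)$ in $\R^d$, in which the first player chooses $p$ and the second chooses $q$;
\item a closed set $M$, made up of a target and a possibly empty lifeline;
\item for each player $i=1,2$, a positive running cost $g_i$ and an exit cost $\sigma_i$.
\end{itemize}
Play stops at the first time $\tau$ at which the state lies in $M$. Player $i$ minimizes
\[
\int_0^{\tau}g_i(x(t))\,dt+\sigma_i(x(\tau)),
\]
and pays $+\infty$ if play ends on the lifeline or never ends. Both players thus wish to finish, but they may disagree about the route and about the exit point. Games of fixed duration form a special case, in which the sign of $g_i$ is immaterial.

The zero-sum game with one such functional was studied by Kolpakova~\cite{Kolpakova}, following Subbotin's treatment of time-optimal games~\cite{Subbotin}. The suboptimal strategies in these works are \emph{stationary}: they depend on the current state and on nothing else. We ask whether this class of strategies still suffices when the two costs are unrelated. Three lines of research bear on the question.

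The first derives feedback equilibria from a system of Hamilton--Jacobi equations. Such equilibria serve all initial states at once. The system is ill posed in general, however, and existence is known only for special, mostly one-dimensional, games~\cite{CP,BS,BP} or under the assumption that a generalized solution exists~\cite{Averboukh}.

The second goes back to Kononenko~\cite{Kononenko}; see also~\cite{Kleimenov,THL,BCR}. The players agree on a path and punish whoever leaves it. For terminal payoffs at a fixed time this gives equilibria in strategies depending on $(t,x)$. Running costs are handled by allowing memory, or by adjoining the accumulated costs to the state. The argument does not apply to stationary strategies, because a deviator can take a shortcut and rejoin the path, and his opponent then resumes cooperation.

The third concerns games on finite graphs in which the players move in turn. Boros, Elbassioni, Gurvich and Vyalyi~\cite{BEGV} proved that two-person shortest path games with positive costs have equilibria in pure stationary strategies. For three players this is false~\cite{GO}.

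Our main result, Theorem~\ref{main}, gives approximate equilibria in stationary strategies from each initial state. We assume bounded Lipschitz data, the Isaacs condition, running costs that do not depend on the controls, and one of two conditions at the exit set (A5 below). If there are no exit costs and no lifeline, this last assumption is void and $M$ may be any closed set. No convexity or restriction on the dimension is needed, and the associated zero-sum values may be discontinuous. We know of no earlier existence theorem of this generality for stationary strategies in deterministic nonzero-sum differential games. As in the second line of research, the equilibrium depends on the initial state, and the threats need not be credible. When neither player can guarantee himself a finite cost, the equilibrium that we produce may have infinite costs.

The proof treats punishment as a zero-sum exit-time game. Its target is $M$ together with the agreed path, and the exit cost on the path is essentially the cost of following the path to its end. We need one path that makes these boundary data attainable for both players at once. To choose it we borrow an idea from~\cite{BEGV}: one player selects his cheapest path among those along which the zero-sum value of the other player descends. Continuous time raises two further difficulties. A deviator can chatter between cooperation and punishment arbitrarily close to the path. Also, a discontinuous value can be made to descend only up to an error, which a deviator might collect again and again. We remove the first difficulty by running along the path at the greatest possible speed, and the second by a covering argument.

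Section~\ref{sec2} lists the assumptions, and Section~\ref{sec3} defines strategies and equilibrium payoffs. Section~\ref{sec4} proves the facts on zero-sum games that we need. Section~\ref{sec5} contains the main theorem and its proof, the application to games of fixed duration, and an example showing that the theorem fails for running costs that depend on the controls.

\section{Problem setting}\label{sec2}

The state obeys
\begin{equation}\label{dyn}
\dot x(t)=f(x(t),p(t),q(t)),\qquad x(0)=x_0,\qquad p(t)\in P,\quad q(t)\in Q,
\end{equation}
where $P$ and $Q$ are compact metric spaces. The exit set is $M=M_0\cup M_\infty$, where the target $M_0$ and the lifeline $M_\infty$ are disjoint closed subsets of $\R^d$, and $x_0\notin M$. The exit costs $\sigma_i:\R^d\to[0,+\infty]$ are continuous, finite on $M_0$ and infinite on $M_\infty$.

For $\eps\ge0$ let $\tau_\eps(x(\cdot))$ be the first time at which $\dist(x(t),M)\le\eps$, and put
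\[
J_i^\eps(x(\cdot))=\int_0^{\tau_\eps}g_i(x(t))\,dt+\sigma_i(x(\tau_\eps)),\qquad J_i=J_i^0 .
\]
If there is no such time, $J_i^\eps=+\infty$.

Let $F(x)=\operatorname{co}\{f(x,p,q):p\in P,\ q\in Q\}$. A \emph{trajectory} is a solution of $\dot y\in F(y)$ on a compact interval, possibly of length zero. We write
\[
c_i(y;s,t)=\int_s^t g_i(y(t'))\,dt',
\]
and $c_i(y)$ for the integral over the whole interval. The Hamiltonians of the players are
\[
H_1(x,\zeta)=\min_{p\in P}\max_{q\in Q}\langle \zeta,f(x,p,q)\rangle,\qquad
H_2(x,\zeta)=\min_{q\in Q}\max_{p\in P}\langle \zeta,f(x,p,q)\rangle .
\]

The standing assumptions are as follows.
\begin{description}
\item[A1] The functions $f,g_1,g_2$ are continuous and bounded in norm by a constant $C$.
\item[A2] They are Lipschitz in $x$ with a constant $\lambda$.
\item[A3] The Isaacs condition holds: the minimum and the maximum in $H_1$ can be interchanged. Equivalently, $H_2(x,\zeta)=-H_1(x,-\zeta)$ for all $x,\zeta$.
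\item[A4] $g_1,g_2\ge b$ for a constant $b>0$.
\item[A5] One of the following two conditions holds. We fix which one.
\begin{description}
\item[(a)] For $i=1,2$ and every trajectory $y:[0,T]\to\R^d$ with both ends in $M$,
\[\sigma_i(y(0))\le c_i(y)+\sigma_i(y(T)).\]
\item[(b)] $M=\{\rho=0\}$, where $\rho\in C^1(\R^d)$, $\rho(x_0)<0$, $\liminf_{\|x\|\to\infty}\rho(x)>0$, and $H_i(x,\nabla\rho(x))>0$ for $x\in M$ and $i=1,2$.
\end{description}
\end{description}
One more assumption is optional. It serves only to remove the tolerance $\eps$.
\begin{description}
\item[A6] Let $G$ be the component of $\R^d\setminus M$ that contains $x_0$. From every point of $\partial G$ there start trajectories of arbitrarily short duration that end outside $\cl G$.
\end{description}

\begin{remark}
Condition (a) is the usual compatibility condition of optimal control~\cite{BCD}, written for the jointly controlled system. If $M_\infty=\varnothing$, it holds for every closed $M$ when the $\sigma_i$ are constant or, more generally, Lipschitz with constant $b/C$. It holds for all exit costs when no trajectory meets $M$ twice. Condition (b) says that each player alone can push the state across the boundary once it is there. It puts no restriction on the exit costs, and it implies A6.
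\end{remark}

We use two standard consequences of A1 and A2~\cite{AC}. Uniform limits of trajectories are trajectories. Every trajectory is a uniform limit of solutions of $\dot x=f(x,p,q)$ with piecewise constant controls and the same initial point.

\section{Feedback strategies and equilibrium payoffs}\label{sec3}

We use the step-by-step motions of Krasovskii and Subbotin~\cite{KS}. A \emph{strategy} is any map $U:\R^d\to P$ for the first player, and any map $V:\R^d\to Q$ for the second. A partition $\Delta$ is a sequence $0=t_0<t_1<\dots$ tending to infinity, and $\diam\Delta=\sup_l(t_{l+1}-t_l)$.

Let $X(U,\Delta)$ be the set of solutions of~\eqref{dyn} in which $p(t)=U(x(t_l))$ on $[t_l,t_{l+1})$ and $q(\cdot)$ is any measurable control. The set $X(V,\Delta)$ is defined symmetrically. When both players follow their strategies on the same partition, they produce one motion $x[U,V,\Delta]$, which belongs to both sets. Put
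\begin{align*}
\Phi_i^\eps(U,V)&=\limsup_{\diam\Delta\to0}J_i^\eps(x[U,V,\Delta]),\\
D_1^\eps(U,V)&=\liminf_{\diam\Delta\to0}\ \inf_{X(V,\Delta)}J_1^\eps,\qquad
D_2^\eps(U,V)=\liminf_{\diam\Delta\to0}\ \inf_{X(U,\Delta)}J_2^\eps .
\end{align*}
Thus $\Phi_i^\eps$ bounds from above what player $i$ pays if he complies, and $D_i^\eps\le\Phi_i^\eps$ bounds from below what he pays whatever he does. In particular, a deviator may use memory and may know the strategy and the partition of his opponent.

\begin{definition}
A pair $(I_1,I_2)\in[0,+\infty]^2$ is a \emph{stationary Nash payoff} at $x_0$ if there are strategies $U_\eps,V_\eps$, $\eps>0$, such that
\[
\lim_{\eps\to0}\Phi_i^\eps(U_\eps,V_\eps)=\lim_{\eps\to0}D_i^\eps(U_\eps,V_\eps)=I_i,\qquad i=1,2.
\]
It is a payoff \emph{with exact exit} if, in addition, some family of strategies satisfies these relations with $\Phi_i^0,D_i^0$ in place of $\Phi_i^\eps,D_i^\eps$.
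\end{definition}

For a finite payoff this means that, given $\beta>0$, no unilateral deviation from $(U_\eps,V_\eps)$ gains more than $\beta$, provided that $\eps$ is small and the partition is then fine enough.

As in~\cite{Kolpakova}, the cost that the first player can guarantee on his own is
\[
\Val_1(x_0)=\limsup_{\eps\to0}\ \inf_U\ \limsup_{\diam\Delta\to0}\ \sup_{X(U,\Delta)}J_1^\eps ,
\]
and $\Val_2(x_0)$ is defined symmetrically with $J_2^\eps$. A deviator may use any strategy of his own, so every stationary Nash payoff satisfies
\begin{equation}\label{IR}
I_i\le\Val_i(x_0),\qquad i=1,2.
\end{equation}

\section{Zero-sum games and the Hamilton--Jacobi equation}\label{sec4}

Let $D^+w$ and $D^-w$ denote the Fr\'echet super- and subdifferential of $w$.

\begin{definition}
A continuous function $w$ is an \emph{$i$-subsolution} in an open set $\Omega$ if $H_i(x,\zeta)+g_i(x)\ge0$ for all $x\in\Omega$ and $\zeta\in D^+w(x)$. It is an \emph{$i$-supersolution} in $\Omega$ if $H_i(x,\zeta)+g_i(x)\le0$ for all $x\in\Omega$ and $\zeta\in D^-w(x)$. We denote by $\Sub_i$ the set of bounded, uniformly continuous $i$-subsolutions in $\R^d$.
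\end{definition}

Constants belong to $\Sub_i$. If $w$ is an $i$-subsolution and $h$ is nondecreasing and $1$-Lipschitz, then $h\circ w$ is an $i$-subsolution. For smooth $h$ with $0<h'\le1$ this follows from the homogeneity of $H_i$ and from $g_i>0$, and the general case follows by approximation.

The first lemma is the classical construction of strategies by inf-convolution~\cite{Subbotin,CLS}, on which~\cite{Kolpakova} also rests. We prove it in the local form needed here.

\begin{lemma}\label{aim}
Let $w$ be bounded and uniformly continuous on $\R^d$, and an $i$-supersolution in an open set $\Omega$. Then player $i$ has strategies $S_1,S_2,\dots$ with the following property. Let $y:[t',t'']\to\Omega$ be a uniform limit, along a sequence $k\to\infty$, of motions in which player $i$ uses a partition of diameter at most $k^{-2}$ and applies $S_k$ at all of its points that lie in $[t',t'']$. Then $w(y(t))+c_i(y;t',t)$ is nonincreasing.

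If $w\in\Sub_i$, then the opponent of player $i$ has strategies with the same property, with $\Omega=\R^d$ and with ``nondecreasing'' in place of ``nonincreasing''. We call them the punishing strategies for $w$.
\end{lemma}

\begin{proof}
Put $w^k(x)=\min_z\{w(z)+k\|x-z\|^2\}$. For each $x$ choose a minimizer $z$, and let $\zeta=2k(x-z)$, so that $\zeta\in D^-w(z)$. Since $k\|x-z\|^2\le w(x)-w(z)$, we have, uniformly in $x$,
\[
\|x-z\|=O(k^{-1/2}),\qquad k\|x-z\|^2=o(1),\qquad w^k(x)=w(x)+o(1).
\]
Let $S_k(x)$ attain the outer minimum in $H_i(x,\zeta)$. If $z\in\Omega$, then
\[H_i(x,\zeta)\le H_i(z,\zeta)+2\lambda k\|x-z\|^2\le-g_i(x)+o(1).\]
For a step of length $h\le k^{-2}$ that starts at $x$, it follows that
\begin{align*}
w^k(x(h))-w^k(x)&\le\langle\zeta,x(h)-x\rangle+kC^2h^2\\
&\le hH_i(x,\zeta)+(\lambda C\|\zeta\|+kC^2)h^2\le-\int_0^hg_i(x(t))\,dt+o(1)h.
\end{align*}
For large $k$ this applies to every step in $[t',t'']$. Summing over the steps in any subinterval and passing to the limit gives the first assertion.

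The sign of $g_i$ was not used. By A3, the same computation applies to the opponent of player $i$, with $-w$ and $-g_i$ in place of $w$ and $g_i$. This gives the second assertion.
\end{proof}

Next we introduce the zero-sum game in which player $i$ may stop at any point $x$ by paying $\psi(x)$. Here $\psi:\R^d\to[0,+\infty]$ is lower semicontinuous. The bounded Lipschitz functions
\[
\psi_n(x)=\min\Bigl\{n,\ \inf_z\bigl[\psi(z)+n\|x-z\|\bigr]\Bigr\}
\]
increase to $\psi$. Consider the equation
\[
u+\mathcal H(x,\nabla u)=0\ \text{ in }\R^d,\qquad
\mathcal H(x,\zeta)=\max\Bigl\{e^{-\psi_n(x)}-1,\ -1-\frac{H_i(x,\zeta)}{g_i(x)}\Bigr\}.
\]
The function $\mathcal H(\cdot,0)$ is bounded, and
\[
|\mathcal H(x,\zeta)-\mathcal H(x',\zeta')|\le \mathrm{const}\cdot\bigl(\|\zeta-\zeta'\|+(1+\|\zeta\|)\|x-x'\|\bigr).
\]
Under these conditions the equation has a bounded, uniformly continuous viscosity solution $u$, and $u$ dominates every bounded, uniformly continuous subsolution~\cite{BCD,Ishii}. We invert the Kruzhkov transform by putting $w_n=-\ln(1-u)$. Then
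\begin{itemize}
\item $w_n$ is the largest element of $\Sub_i$ that does not exceed $\psi_n$;
\item $w_n$ is an $i$-supersolution in the open set $\{w_n<\psi_n\}$.
\end{itemize}
In particular, $0\le w_n\le w_{n+1}$. We define
\[
\V_i[\psi]=\sup_nw_n .
\]
This function is lower semicontinuous and does not exceed $\psi$. Moreover,
\begin{equation}\label{max}
w\in\Sub_i,\quad w\le\psi\qquad\Longrightarrow\qquad w\le\V_i[\psi].
\end{equation}
Indeed, such a $w$ is bounded and uniformly continuous, so $w\le\psi_n+o(1)$ uniformly, and hence $w\le w_n+o(1)$.

Let $W=\V_i[\psi]$. We say that a trajectory $y:[0,T]\to\R^d$ \emph{respects} $W$ if
\[
W(y(t))+c_i(y;0,t)\le W(y(0))<\infty\qquad\text{for all }t\in[0,T].
\]
It \emph{realizes} $W$ if, in addition, $\psi(y(T))+c_i(y)\le W(y(0))$. A respecting trajectory followed by a respecting (realizing) one is again respecting (realizing).

\begin{lemma}\label{joint}
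\textup{(i)} Let $W=\V_i[\psi]$ be finite at $x$, and let $w\in\Sub_i$. Some trajectory $y$ from $x$ realizes $W$ and satisfies $w(y(t))+c_i(y;0,t)\ge w(x)$ for all $t$.

\textup{(ii)} Let $W_1=\V_1[\psi_1]$ and $W_2=\V_2[\psi_2]$ be finite at $x$. Some trajectory from $x$ respects both functions and realizes at least one of them.
\end{lemma}

\begin{proof}
We start with (ii). Let $w_{i,n}$ and $\psi_{i,n}$ be the approximations that define $W_i$. Fix $n$, and let both players use the strategies $S_k$ of Lemma~\ref{aim} for their own $w_{i,n}$. A subsequential limit as $k\to\infty$ is a solution $y_n$ of $\dot y\in F(y)$ on $[0,\infty)$. Let $T_n$ be the first time at which $w_{i,n}(y_n)=\psi_{i,n}(y_n)$ for some $i$. By Lemma~\ref{aim},
\[
w_{i,n}(y_n(t))+c_i(y_n;0,t)\le W_i(x),\qquad t\le T_n,\quad i=1,2.
\]
Hence $T_n\le W_1(x)/b$. Along a subsequence, $y_n\to y$, $T_n\to T$, and the same index $i$ defines every $T_n$. For $m\le n$ we may replace $w_{i,n}$ by $w_{i,m}$ in the last inequality. For the defining index and $t=T_n$ we may replace it by $\psi_{i,m}$. Letting $n\to\infty$ and then $m\to\infty$ proves (ii).

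The proof of (i) is the same, except that the opponent of player $i$ uses the punishing strategies for $w$ and that $T_n$ is defined by player $i$ alone. The inequality for $w$ holds for every $y_n$ and passes to the limit.
\end{proof}

Let $v_i=\V_i[\psi]$ for the function $\psi$ that equals $\sigma_i$ on $M$ and $+\infty$ elsewhere. Our stopping games allow a player to cross $M$ without stopping. Assumption A5 makes this option useless.

\begin{lemma}\label{bdry}
We have $v_i=\sigma_i$ on $M$. In case \textup{(b)}, more generally, $\V_i[\psi]=\psi$ on $M$ whenever $\psi=+\infty$ on $\{\rho>0\}$.
\end{lemma}

\begin{proof}
Consider case (a). If $z\in M$ and $v_i(z)<\infty$, a trajectory from $z$ that realizes $v_i$ ends in $M$. Hence $\sigma_i(z)\le v_i(z)$.

Consider case (b), and let $z\in M$ and $0<a<\psi(z)$. By lower semicontinuity there is $K$ such that $a-K\min\{\|x-z\|,1\}\le\psi(x)$ for all $x$. Put
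\[
\varphi(x)=a-K\min\{\|x-z\|,1\}+L\rho(x),\qquad w=\max\{0,\min\{a,\varphi\}\}.
\]
Then $w\le\psi$ and $w(z)=a$. The open set $\Omega=\{-1<\varphi<a+1\}$ lies in $\{|\rho|\le(a+K+1)/L\}$. For large $L$ it is therefore contained in a fixed compact neighbourhood of $M$ on which $H_i(x,\nabla\rho(x))$ has a positive lower bound. The elements of $D^+\varphi$ are within distance $K$ of $L\nabla\rho$. So, for large $L$, the function $\varphi$ is an $i$-subsolution in $\Omega$, and then so is $w$. Near every point outside $\Omega$ the function $w$ is constant. Thus $w\in\Sub_i$, and~\eqref{max} gives $\V_i[\psi](z)\ge a$.
\end{proof}

\section{Construction of equilibrium strategies}\label{sec5}

\begin{theorem}\label{main}
Under assumptions \textup{A1--A5} there is a stationary Nash payoff $(I_1,I_2)$ at $x_0$ with the following properties.
\begin{enumerate}
\item If $\Val_1(x_0)$ or $\Val_2(x_0)$ is finite, then both $I_1$ and $I_2$ are finite.
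\item If \textup{A6} holds, it is a payoff with exact exit.
\end{enumerate}
\end{theorem}

We first show how to build strategies around a path that admits no profitable shortcut, and then we find such a path. Adding a constant to the exit costs, we assume throughout that $\sigma_i\ge1$.

\begin{proposition}\label{verif}
Let $\xi:[0,T]\to\R^d$ be a trajectory from $x_0$ that meets $M$ only at time $T$, at a point $x_*\in M_0$. Let $\Gamma$ be its image. For $i=1,2$ let $u_i:\Gamma\to[0,\infty)$ be continuous, with $u_i(x_*)\le\sigma_i(x_*)$. Define $\psi_i$ to be $u_i$ on $\Gamma$, $\sigma_i$ on $M\setminus\Gamma$, and $+\infty$ elsewhere. Suppose that, for $i=1,2$,
\begin{description}
\item[B1] $\V_i[\psi_i]=u_i$ on $\Gamma$;
\item[B2] there is $r>0$ such that $u_i(y(0))\le c_i(y)+u_i(y(t))$ for every trajectory $y:[0,t]\to\R^d$ with $t\le r$ and with both ends in $\Gamma$.
\end{description}
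Then, for each $\beta>0$ and all sufficiently small $\eps>0$, there are strategies $U,V$ such that
\begin{equation}\label{est}
u_i(x_0)-\beta\le D_i^\eps(U,V)\le\Phi_i^\eps(U,V)\le J_i(\xi)+\beta,\qquad i=1,2.
\end{equation}
Under \textup{A6} the same is true for $\eps=0$.
\end{proposition}

Condition B1 says that the value of the zero-sum game with target $M\cup\Gamma$ attains its boundary data on $\Gamma$. It plays the role that the existence of a subsolution of the Dirichlet problem plays in~\cite{Kolpakova}.

\begin{proof}
\emph{Step 1. The strategies.} Choose $\beta'>0$ so that $\beta'\,(1+u_i(x_0)/(br))<\beta$ for both $i$. By B1 and Dini's theorem, there are $w_i\in\Sub_i$ with
\begin{equation}\label{dini}
u_i-\beta'\le w_i\le u_i\ \text{ on }\Gamma,\qquad w_i\le\sigma_i\ \text{ on }M.
\end{equation}

Fix $k\ge1$. Let $z:[0,T_k]\to\R^d$ be a solution of~\eqref{dyn} with right-continuous piecewise constant controls $\bar p(\cdot),\bar q(\cdot)$, at uniform distance at most $1/k$ from $\xi$. Here $T_k=T$, unless A6 holds. In that case we first prolong $\xi$ by a trajectory of duration at most $1/k$ that ends outside $\cl G$, and we choose $z$ with $z(T_k)\notin\cl G$.

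We follow $z$ inside a widening tube, in the manner of a patchy feedback~\cite{AB}. Let $\nu(t)$ be the number of switching times of $(\bar p,\bar q)$ in $(0,t]$, and put $R(t)=R_0\,2^{\nu(t)}e^{\lambda t}$. Take $R_0>0$ so small that $R(T_k)\le1/k$ and, under A6, $2R(T_k)<\dist(z(T_k),\cl G)$. The tube consists of the points $x$ for which the set in the formula
\[
\theta(x)=\max\{t\in[0,T_k]:\ \|x-z(t)\|\le R(t)\}
\]
is nonempty. The maximum is attained because $R$ is upper semicontinuous. In the tube we put
\[
U_k(x)=\bar p(\theta(x)),\qquad V_k(x)=\bar q(\theta(x)).
\]
Outside the tube, $U_k$ is the $k$th punishing strategy for $w_2$, and $V_k$ is the $k$th punishing strategy for $w_1$.

\emph{Step 2. Both players comply.} Let $x(\cdot)=x[U_k,V_k,\Delta]$ with $\diam\Delta\le R_0/(2C)$. Write $h_l=t_{l+1}-t_l$ and $\theta_l=\theta(x(t_l))$. We claim that if $x(t_l)$ is in the tube and $\theta_l+h_l\le T_k$, then
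\[
\|x(t_{l+1})-z(\theta_l+h_l)\|\le R(\theta_l+h_l).
\]
If $(\theta_l,\theta_l+h_l]$ contains no switching time, this is Gronwall's inequality. Otherwise the left side is at most $R(\theta_l)+2Ch_l\le2R(\theta_l)\le R(\theta_l+h_l)$. So $x(t_{l+1})$ is in the tube and $\theta_{l+1}\ge\theta_l+h_l$.

Since $x_0$ is in the tube, there is a first index $N$ with $\theta_N+h_N>T_k$. For this index $\|x(t_N)-z(T_k)\|\le2R(T_k)$. Hence $\tau_\eps\le t_N$ when $\eps>0$ and $k$ is large. Under A6 we also have $\tau_0\le t_N$, because $\partial G\subset M$.

The intervals $[\theta_l,\theta_l+h_l]$, $l<N$, lie in $[0,T_k]$ and do not overlap. During the $l$th step, $x(\cdot)$ stays within $O(1/k)$ of $z$ on the $l$th of these intervals. Therefore the running cost of player $i$ is at most $c_i(\xi)+O(1/k)$. The point $x(\tau_\eps)$ is within $\eps$ of $M$ and within $O(1/k)$ of $\Gamma$. As $\Gamma\cap M=\{x_*\}$, this point is close to $x_*$ when $\eps$ and $1/k$ are small. This proves the upper bound in~\eqref{est} for each small $\eps$ and all $k$ that are large enough for this $\eps$.

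\emph{Step 3. One player deviates.} We claim that there are $k_0$ and $\eps_0>0$ such that the lower bound in~\eqref{est} holds for $(U_k,V_k)$ whenever $k\ge k_0$ and $0\le\eps\le\eps_0$. Suppose this is false. Then, for some $i$, there are deviations with $k\to\infty$, $\eps\to0$, $\diam\Delta\le k^{-2}$ and $J_i^\eps<u_i(x_0)-\beta$. Their exit times are at most $u_i(x_0)/b$. A subsequence converges to a trajectory $y:[0,T']\to\R^d$ from $x_0$ with
\begin{equation}\label{bad}
y(T')\in M,\qquad T'\le u_i(x_0)/b,\qquad c_i(y)+\sigma_i(y(T'))\le u_i(x_0)-\beta .
\end{equation}
The tubes shrink to $\Gamma$. By Lemma~\ref{aim} and continuity, $w_i(y(t))+c_i(y;0,t)$ is nondecreasing on the closure of every interval on which $y\notin\Gamma$.

Let $Z=\{t:y(t)\in\Gamma\}$. We choose points $0=s_0<s_1<\dots<s_m=\max Z$ of $Z$ as follows. If $Z\cap(s_l,s_l+r]$ is nonempty, $s_{l+1}$ is its largest element. Otherwise $s_{l+1}$ is the next point of $Z$. The process ends, because $s_{l+2}>s_l+r$. For a step of the first kind, B2 gives
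\[
u_i(y(s_l))\le c_i(y;s_l,s_{l+1})+u_i(y(s_{l+1})).
\]
For a step of the second kind, \eqref{dini} gives the same inequality with $\beta'$ added on the right. There are at most $T'/r$ steps of the second kind. Finally, \eqref{dini} gives
\[
u_i(y(s_m))\le\beta'+c_i(y;s_m,T')+\sigma_i(y(T')).
\]
The sum of these inequalities contradicts~\eqref{bad} and the choice of $\beta'$.
\end{proof}

We turn to the choice of the path. Write $v=v_1$. Call a trajectory $y$ \emph{$\eta$-descending} if $v$ is finite at its initial point and
\[
v(y(t))+c_1(y;s,t)\le v(y(s))+\eta
\]
for all $s\le t$ that are not later than its first visit to $M$. Nothing is required after that visit.

Call a trajectory \emph{proper} if, in case (b), it does not meet $M$ before its final time. In case (a) every trajectory is called proper. In both cases,
\begin{equation}\label{cut}
J_2(y)\le c_2(y)+\sigma_2(y(T'))\quad\text{for every proper }y:[0,T']\to\R^d\text{ with }y(T')\in M.
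\end{equation}
In case (b), all the functions $\psi$ used below are infinite on $\{\rho>0\}$. By Lemma~\ref{bdry}, a trajectory that realizes $\V_i[\psi]$ then still does so after it is cut at its first visit to $M$. We therefore always take realizing trajectories to be proper.

\begin{lemma}\label{restart}
Let $v(x)<\infty$ and $\eta>0$.

\textup{(i)} Some $\eta$-descending trajectory leads from $x$ to $M$.

\textup{(ii)} If $W=\V_2[\psi]$ is finite at $x$, some $\eta$-descending trajectory from $x$ realizes $W$.
\end{lemma}

\begin{proof}
For (i) take a trajectory that realizes $v$. For (ii) take one given by Lemma~\ref{joint}(ii) for $v$ and $W$. The function $a(t)=v(y(t))+c_1(y;0,t)$ is lower semicontinuous and does not exceed $a(0)$. If $a(t)\le a(0)-\eta$ somewhere, cut the trajectory at the first such time and repeat the construction from the point reached.

Along the concatenated trajectory, $a$ is nonnegative and drops by at least $\eta$ from one cut to the next. So there are finitely many cuts. From a cut at time $s$ (or from $s=0$) up to, but excluding, the next cut, $a$ takes values in $(a(s)-\eta,a(s)]$. The same holds on the whole last piece. Hence the concatenated trajectory is $\eta$-descending.

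This proves (i). In (ii) the concatenation respects $W$. Its last piece either realizes $W$, and we are done, or realizes $v$ and hence ends in $M$. In the latter case we append any trajectory that realizes $W$.
\end{proof}

\begin{proposition}\label{select}
Let $v(x_0)<\infty$, and put $\Theta=(v(x_0)+1)/b$. For each $\beta>0$ there are $\xi,u_1,u_2$ that satisfy the hypotheses of Proposition~\ref{verif}, with $T\le\Theta$ and $u_i(x_0)\ge J_i(\xi)-\beta$ for $i=1,2$.
\end{proposition}

\begin{proof}
\emph{Step 1. Constants.} Fix $\kappa\in(0,1)$, to be taken small at the end, and put $\gamma=\kappa^2$. There is $\ell>0$ with the following property. If two trajectories $y,y'$ start at the same point and $y'$ lasts at most $\ell$, then
\begin{equation}\label{prop}
c_i(y)\le(1-\kappa)c_i(y')\ \text{ for one }i\quad\Longrightarrow\quad c_j(y)\le(1-\kappa/2)c_j(y')\ \text{ for }j=1,2 .
\end{equation}
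Indeed, $y$ then lasts at most $C\ell/b$. Both trajectories therefore stay in a ball of radius $O(\ell)$, on which each $g_j$ is constant up to a factor $1+O(\ell)$. This is the point at which the interests of the players agree: a short shortcut benefits both.

For $0<\eta\le1$ let $\mathcal A_\eta$ be the set of $\eta$-descending trajectories from $x_0$ that meet $M$. It is nonempty by Lemma~\ref{restart}(i). Its members first meet $M$ no later than $\Theta$, and by Lemma~\ref{bdry} they do so in $M_0$. Thus $m(\eta)=\inf_{\mathcal A_\eta}J_2$ is bounded, and it is nonincreasing in $\eta$. Choose $\eta_0$ with $m(\eta_0)>m(0+)-\gamma/2$. Then choose $\eta>0$ so that
\begin{equation}\label{eta}
(3\Theta/\ell+5)\,\eta\le\eta_0,\qquad 2\eta\le\gamma,\qquad 2\eta\le\kappa b\ell .
\end{equation}

\emph{Step 2. The path.} Take $\xi_0\in\mathcal A_\eta$ with $J_2(\xi_0)<m(\eta)+\gamma/2$, and cut it at its first visit to $M$. Consider all trajectories of the form $\xi_0\circ\pi$ that have the same ends as $\xi_0$, where $\pi(t)-\pi(s)\ge t-s$ for $s\le t$. Jumps of $\pi$ are allowed. By the Arzel\`a--Ascoli and Helly theorems, one of these trajectories has the least duration. Call it $\xi:[0,T]\to\R^d$. Since $c_i(\xi;s,t)\le c_i(\xi_0;\pi(s),\pi(t))$, we have $\xi\in\mathcal A_\eta$ and $J_2(\xi)\le J_2(\xi_0)$. Consequently
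\begin{equation}\label{opt}
J_2(y)>J_2(\xi)-\gamma\qquad\text{for all }y\in\mathcal A_{\eta_0}.
\end{equation}

The trajectory $\xi$ is injective, because a loop could be deleted. In particular it meets $M$ only at $x_*=\xi(T)$. It also has maximal speed:
\begin{equation}\label{speed}
\text{for almost every }t,\qquad \mu\,\dot\xi(t)\notin F(\xi(t))\quad\text{for all }\mu>1.
\end{equation}
Otherwise the measurable function $\mu(t)=\max\{\mu\in[1,2]:\mu\dot\xi(t)\in F(\xi(t))\}$ would exceed $1$ on a set of positive measure. The change of time $dt'=dt/\mu(t)$ would then shorten $\xi$.

\emph{Step 3. Two small sets of times.} Call an interval $(s,t)\subset(0,T)$ \emph{improvable} if there is a proper $2\eta$-descending trajectory $y$ from $\xi(s)$ to $\xi(t)$ such that
\[
c_2(y)\le(1-\kappa/2)\,c_2(\xi;s,t),\qquad\text{and}\qquad c_1(y)\le c_1(\xi;s,t)\ \text{ if }t-s\le\ell .
\]
Take finitely many disjoint improvable intervals, and replace the corresponding pieces of $\xi$ by such arcs. We claim that the resulting proper trajectory lies in $\mathcal A_{\eta_0}$, however many intervals are used.

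Call an arc short if it replaces an interval of length at most $\ell$, and long otherwise. Any portion of the new trajectory before its first visit to $M$ splits into
\begin{itemize}
\item at most two incomplete arcs;
\item some number $n\le\Theta/\ell$ of complete long arcs;
\item at most $n+1$ stretches made of pieces of $\xi$ and complete short arcs.
\end{itemize}
Across an arc or a part of one, the sum of $v$ and the accumulated cost $c_1$ increases by at most $2\eta$. A stretch joins two points of $\xi$ and costs the first player no more than $\xi$ does between them. So across a stretch this sum increases by at most $\eta$. The total increase is at most $(3n+5)\eta\le\eta_0$, which proves the claim.

By~\eqref{cut} and~\eqref{opt}, the total length of the replaced intervals is at most $2\gamma/(\kappa b)=2\kappa/b$. Let $E'$ be the union of all improvable intervals. Every compact subset of $E'$ is covered by two finite families of pairwise disjoint improvable intervals. Hence $|E'|\le4\kappa/b$.

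For $\delta>0$ let $E_\delta$ be the union of the intervals $(s,t)\subset(0,T)$ with $t-s\le\delta$ for which some trajectory $y$ from $\xi(s)$ to $\xi(t)$ satisfies $c_i(y)\le(1-\kappa)c_i(\xi;s,t)$ for some $i$. Suppose that $t^*$ belongs to every $E_\delta$ and that $\dot\xi(t^*)$ exists and lies in $F(\xi(t^*))$. Take such intervals $(s_j,t_j)$ shrinking to $t^*$, and let $h_j$ be the durations of the corresponding trajectories. Then $\limsup h_j/(t_j-s_j)\le1-\kappa$. The vector $\xi(t_j)-\xi(s_j)$ equals $(t_j-s_j)(\dot\xi(t^*)+o(1))$, and it lies within $O(h_j^2)+O(h_j(t_j-s_j))$ of $h_jF(\xi(t^*))$. Hence $\dot\xi(t^*)\in\mu'F(\xi(t^*))$ for some $\mu'\in[0,1-\kappa]$. By~\eqref{speed}, such times $t^*$ form a null set. We may therefore fix $\delta$ with $|E_\delta|\le\kappa$.

\emph{Step 4. The functions $u_i$, and condition B2.} Put $E=E'\cup E_\delta$ and
\[
u_i(\xi(t))=\sigma_i(x_*)-\gamma+(1-\kappa)\int_{[t,T]\setminus E}g_i(\xi(t'))\,dt' .
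\]
These are continuous nonnegative functions on $\Gamma=\xi([0,T])$. They satisfy
\[
J_i(\xi)-u_i(x_0)\le\kappa^2+C\kappa\,(\Theta+4/b+1),
\]
and the right side is at most $\beta$ if $\kappa$ was chosen small enough. The definition also has the following consequence.
\begin{quote}
$(*)$ If a trajectory $y$ from $\xi(s)$ to $\xi(t)$ satisfies $c_i(y)+u_i(\xi(t))<u_i(\xi(s))$, then $s<t$, $c_i(y)<(1-\kappa)c_i(\xi;s,t)$, and $(s,t)\not\subset E$.
\end{quote}
Since $\xi$ is injective, there is $r>0$ such that $\|\xi(s)-\xi(t)\|\le Cr$ implies $|s-t|\le\delta$. If B2 failed for this $r$, then $(*)$ would give an interval that lies in $E_\delta$ but not in $E$. So B2 holds.

Let $W_i=\V_i[\psi_i]$, with $\psi_i$ as in Proposition~\ref{verif}. We have $W_i\le u_i$ on $\Gamma$, and it remains to exclude strict inequality.

\emph{Step 5. Condition B1 for the second player.} Suppose that $W_2(\xi(s))<u_2(\xi(s))$. By Lemma~\ref{restart}(ii), some proper $\eta$-descending trajectory $y$ leads from $\xi(s)$ to a point $z\in M\cup\Gamma$ and satisfies $c_2(y)+\psi_2(z)<u_2(\xi(s))$.

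If $z=\xi(t)$, then $(s,t)$ is improvable by $(*)$ and~\eqref{prop}. This contradicts $(s,t)\not\subset E$.

If $z\in M\setminus\Gamma$, follow $\xi$ up to time $s$ and then follow $y$. The result is proper and lies in $\mathcal A_{2\eta}\subset\mathcal A_{\eta_0}$. By~\eqref{cut}, its cost $J_2$ is less than $c_2(\xi;0,s)+u_2(\xi(s))\le J_2(\xi)-\gamma$. This contradicts~\eqref{opt}.

\emph{Step 6. Condition B1 for the first player.} Suppose that $W_1(x)<u_1(x)$ at $x=\xi(s)$. Put $\alpha=v(x)-u_1(x)+\eta$. We first show that
\begin{equation}\label{trunc}
\min\{v-\alpha,\ u_1(x)\}\le W_1\quad\text{on }\R^d .
\end{equation}
Since $\xi$ is $\eta$-descending, for $t\ge s$ we have
\[
v(\xi(t))\le v(x)+\eta-c_1(\xi;s,t)\le\alpha+u_1(\xi(t)).
\]
Taking $t=T$ and using $v(x_*)=\sigma_1(x_*)$, we find that $\alpha\ge0$. Hence $v-\alpha\le\sigma_1$ on $M$. For $t\le s$ we have $u_1(x)\le u_1(\xi(t))$. So the left side of~\eqref{trunc} does not exceed $\psi_1$. Now~\eqref{trunc} follows by applying~\eqref{max} to $\min\{w_n-\alpha,u_1(x)\}$, where the functions $w_n\in\Sub_1$ increase to $v$.

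Choose $w\in\Sub_1$ with $w\le v$ and $w(x)>v(x)-\eta$. Let $y:[0,T']\to\R^d$ be a proper trajectory from $x$ given by Lemma~\ref{joint}(i) for $W_1$ and $w$. Along $y$ we have $W_1<u_1(x)$, so $v\le W_1+\alpha$ there by~\eqref{trunc}. Together with $v\ge w$, this yields
\begin{equation}\label{pinch}
v(x)-\eta<v(y(t'))+c_1(y;0,t')\le W_1(x)+\alpha<v(x)+\eta,\qquad 0\le t'\le T'.
\end{equation}
In particular, $y$ is $2\eta$-descending. Its endpoint $z\in M\cup\Gamma$ satisfies $c_1(y)+\psi_1(z)<u_1(x)$.

If $z\in M\setminus\Gamma$, then $\psi_1(z)=v(z)$, and~\eqref{pinch} gives
\[
v(x)-\eta<u_1(x)\le c_1(\xi;s,T)+v(x_*)-\gamma\le v(x)+\eta-\gamma .
\]
This contradicts~\eqref{eta}.

If $z=\xi(t)$, then $(*)$ and~\eqref{pinch} give $s<t$ and
\[
(1-\kappa)\,c_1(\xi;s,t)>c_1(y)>v(x)-v(\xi(t))-\eta\ge c_1(\xi;s,t)-2\eta .
\]
Thus $\kappa b(t-s)<2\eta$, and so $t-s\le\ell$ by~\eqref{eta}. By~\eqref{prop}, the interval $(s,t)$ is improvable. This again contradicts $(s,t)\not\subset E$.
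\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Suppose first that $v_1(x_0)$ or $v_2(x_0)$ is finite. The assumptions are symmetric in the players, so we may suppose that $v_1(x_0)$ is. Apply Proposition~\ref{select} with $\beta=1/n$ to obtain trajectories $\xi_n$. They last at most $\Theta$ and end in a fixed compact subset of $M_0$. Along a subsequence, therefore, $J_i(\xi_n)$ tends to a finite limit $I_i$ for $i=1,2$.

By Proposition~\ref{verif}, there are numbers $\eps_n\downarrow0$ such that, for every $\eps\in(0,\eps_n]$, some pair of strategies satisfies
\[
J_i(\xi_n)-2/n\le D_i^\eps\le\Phi_i^\eps\le J_i(\xi_n)+1/n,\qquad i=1,2.
\]
We use this pair for $\eps\in(\eps_{n+1},\eps_n]$, with the subsequence renumbered. This shows that $(I_1,I_2)$ is a stationary Nash payoff. Under A6 the same estimates are available with $\eps=0$.

Now suppose that $v_1(x_0)=v_2(x_0)=+\infty$. Given $N$, choose $w_i\in\Sub_i$ with $w_i\le\sigma_i$ on $M$ and $w_i(x_0)>N$. Let $U_k$ and $V_k$ be the punishing strategies for $w_2$ and $w_1$. Then $D_i^\eps(U_k,V_k)\ge N$ for all large $k$ and all small $\eps\ge0$. Otherwise, as in Step~3 of Proposition~\ref{verif}, a limit of deviations would be a trajectory $y$ from $x_0$ to a point $z\in M$ with
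\[
N\ge c_i(y)+\sigma_i(z)\ge c_i(y)+w_i(z)\ge w_i(x_0),
\]
which is impossible. Hence $(+\infty,+\infty)$ is a stationary Nash payoff with exact exit. By~\eqref{IR}, this case occurs only if $\Val_1(x_0)=\Val_2(x_0)=+\infty$.
\end{proof}

\begin{corollary}\label{fixed}
Consider the game $\dot x=f(t,x,p,q)$, $x(0)=x_0$, on a fixed interval $[0,\vartheta]$, with costs
\[
\int_0^{\vartheta}g_i(t,x(t))\,dt+\sigma_i(x(\vartheta)),\qquad i=1,2.
\]
Let $f,g_1,g_2$ be continuous, bounded and Lipschitz in $(t,x)$, let the Isaacs condition hold, and let $\sigma_1,\sigma_2$ be real-valued, continuous and bounded below. The functions $g_i$ may have any sign. Then for each $\beta>0$ there are strategies $U(t,x)$, $V(t,x)$ such that, on every sufficiently fine common partition, neither player can lower his cost by more than $\beta$ by any measurable deviation.
\end{corollary}

\begin{proof}
Add constants to the costs so that $g_i\ge1$ and $\sigma_i\ge0$. Extend the data to all $t$ by their values at the ends of $[0,\vartheta]$. Treat $t$ as a state variable, and take $M=M_0=\{t=\vartheta\}$. Every trajectory meets $M$ at most once and can be continued across it, so A5(a) and A6 hold. Both guarantees are finite. Theorem~\ref{main} now gives a finite payoff with exact exit.
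\end{proof}

The running costs in Theorem~\ref{main} cannot be arbitrary positive functions of the controls, even if each of the two zero-sum games satisfies the Isaacs condition.

\begin{example}
Let $d=1$, $\dot x=1$, $x_0=0$, $M=\{1\}$, $\sigma_i=0$, $P=Q=\{-1,0,1\}$, and
\[
g_1=2+pq+2(1-p^2)+3(1-q^2),\qquad g_2=2-pq+2(1-q^2)+3(1-p^2).
\]
Then $g_i\ge1$, and
\[
\min_p\max_qg_1=\max_q\min_pg_1=5,\qquad \min_q\max_pg_2=\max_p\min_qg_2=5 .
\]
At every pair $(p,q)$, however, one of the players can lower his running cost by at least $2$. Since $x(t)=t$, a strategy cannot react to a deviation. Hence
\[
(\Phi_1^\eps-D_1^\eps)+(\Phi_2^\eps-D_2^\eps)\ge2(1-\eps)
\]
for all strategies. All costs are bounded, so there is no stationary Nash payoff.
\end{example}

\section{Conclusion}

Under A1--A5, the stationary feedback strategies of the zero-sum theory also suffice for approximate Nash equilibria of two-player exit-time games, from any given initial state. If there are no exit costs and no lifeline, this holds for every closed target. The threats are obtained from zero-sum games with an exit cost on the equilibrium path. Games of the type studied in~\cite{Kolpakova} therefore enter even when the original problem has no exit cost.

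Three questions are not answered here. The first is when an equilibrium with finite costs exists if the players can reach the target together but neither can do so alone. The second is whether A5 can be replaced by the mere solvability of the two zero-sum Dirichlet problems. The third is which games with more than two players have stationary equilibria; the example in~\cite{GO} suggests that additional structure is needed.

\begin{thebibliography}{99}

\bibitem{AB} F.~Ancona, A.~Bressan. Patchy vector fields and asymptotic stabilization. \emph{ESAIM Control Optim. Calc. Var.} 4 (1999), 445--471.

\bibitem{AC} J.-P.~Aubin, A.~Cellina. \emph{Differential Inclusions}. Springer, Berlin, 1984.

\bibitem{Averboukh} Yu.~Averboukh. Universal Nash equilibrium strategies for differential games. \emph{J. Dyn. Control Syst.} 21 (2015), 329--350; arXiv:1306.2297.

\bibitem{BCD} M.~Bardi, I.~Capuzzo-Dolcetta. \emph{Optimal Control and Viscosity Solutions of Hamilton--Jacobi--Bellman Equations}. Birkh\"auser, Boston, 1997.

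\bibitem{BEGV} E.~Boros, K.~Elbassioni, V.~Gurvich, M.~Vyalyi. Two-person positive shortest path games have Nash equilibria in pure stationary strategies. arXiv preprint, 2024.

\bibitem{BP} A.~Bressan, F.~S.~Priuli. Infinite horizon noncooperative differential games. \emph{J. Differential Equations} 227 (2006), 230--257.

\bibitem{BS} A.~Bressan, W.~Shen. Semi-cooperative strategies for differential games. \emph{Internat. J. Game Theory} 32 (2004), 561--593.

\bibitem{BCR} R.~Buckdahn, P.~Cardaliaguet, C.~Rainer. Nash equilibrium payoffs for nonzero-sum stochastic differential games. \emph{SIAM J. Control Optim.} 43 (2004), 624--642.

\bibitem{CP} P.~Cardaliaguet, S.~Plaskacz. Existence and uniqueness of a Nash equilibrium feedback for a simple nonzero-sum differential game. \emph{Internat. J. Game Theory} 32 (2003), 33--71.

\bibitem{CLS} F.~H.~Clarke, Yu.~S.~Ledyaev, A.~I.~Subbotin. The synthesis of universal feedback pursuit strategies in differential games. \emph{SIAM J. Control Optim.} 35 (1997), 552--561.

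\bibitem{GO} V.~Gurvich, V.~Oudalov. On Nash-solvability in pure stationary strategies of the deterministic $n$-person games with perfect information and mean or total effective cost. \emph{Discrete Appl. Math.} 167 (2014), 131--143.

\bibitem{Ishii} H.~Ishii. Perron's method for Hamilton--Jacobi equations. \emph{Duke Math. J.} 55 (1987), 369--384.

\bibitem{Kleimenov} A.~F.~Kleimenov. \emph{Nonantagonistic Positional Differential Games}. Nauka, Yekaterinburg, 1993 (in Russian).

\bibitem{Kolpakova} E.~Kolpakova. A zero-sum differential game with exit time. arXiv:2405.00371, 2024.

\bibitem{Kononenko} A.~F.~Kononenko. On equilibrium positional strategies in nonantagonistic differential games. \emph{Dokl. Akad. Nauk SSSR} 231 (1976), 285--288 (in Russian).

\bibitem{KS} N.~N.~Krasovskii, A.~I.~Subbotin. \emph{Game-Theoretical Control Problems}. Springer, New York, 1988.

\bibitem{Subbotin} A.~I.~Subbotin. \emph{Generalized Solutions of First-Order PDEs: The Dynamical Optimization Perspective}. Birkh\"auser, Boston, 1995.

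\bibitem{THL} B.~Tolwinski, A.~Haurie, G.~Leitmann. Cooperative equilibria in differential games. \emph{J. Math. Anal. Appl.} 119 (1986), 182--202.

\end{thebibliography}

\end{document}
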